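\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{propo}{Proposition}[section]
\newtheorem{lemma}[propo]{Lemma}
\newtheorem{theorem}[propo]{Theorem}
\newcommand{\prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\hv}{\hat v_{\rm ML}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\title{Cut and Slide: A Bijective Proof of Rumor Source Obfuscation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The set of users who have received a message can betray its author.
Adaptive diffusion, due to Fanti, Kairouz, Oh and Viswanath, is a protocol
designed to prevent this. Their main theorem bounds, on an infinite regular
tree, the size of the spread, the probability of detecting the source, and the
distance from the source to its estimate. We give a short proof based on one
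bijection, which moves a letter from one word to another. It replaces the
Markov chain recursion and treats all degrees at once. The statement needs one
correction: the published detection bound fails at time $0$ and at every odd
time from $3$ on. We find the exact detection probability at those times and
prove every other assertion with its original constants. We also show that
postponing some transmissions by one timestep makes all three published bounds
true at every positive time.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Removing the author's name from a message does not make it anonymous. If the
message travels at the same speed in every direction, the author remains near
the middle of its recipients. Adaptive diffusion \cite{FKOV} instead keeps the
recipients centered on a moving decoy, the \emph{virtual source}. Its guarantees
come from one fact: at even times, the decoy is uniformly distributed over a
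ball around the author, with the author removed. In this paper, we prove that
fact without computing the distribution, and deduce the guarantees.

\head{Related work.}
Shah and Zaman \cite{SZ} showed that the source of an ordinary diffusion on a
regular tree of degree at least three can be found with probability bounded away
from zero. Fanti et al.\ \cite{FKOV} introduced adaptive diffusion in response.
They reduce the virtual source to a Markov chain on distances, prescribe the law
of this chain, solve a bidiagonal recursion for the transition probabilities,
and return from distances to nodes by symmetry. The journal version \cite{FKORV}
keeps this derivation and relates the line to P\'olya's urn. M\"odinger, Lorenz
and Hauck \cite{MLH} solve the recursion for general distance profiles. The
distance chain is also an instance of the $q$-P\'olya urn, whose law is obtained
in \cite[Theorem 3.1]{Cha} from a recurrence for $q$-multinomial coefficients.
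R\'acz and Richey \cite[Section 3.2]{RR} express the likelihood, at even and odd
times, in terms of the law of the distance chain. The odd-time likelihoods that
we count below can also be obtained from their formula, but we have not seen it
noted that these contradict the bound in \cite{FKOV,FKORV}. Our proofs use none
of these results.

\head{Model.}
The contact network is the infinite $d$-regular tree, $d\ge2$, with hop distance
$\delta_H$ and closed balls $B(u,r)$. A source $v^*$ starts a message at time
$0$. By time $T$ it has infected a set $V_T$ of $N_T$ nodes. Throughout,
\[
 q=d-1,\qquad s_n=1+q+\dots+q^{n-1},\qquad s_0=0 .
\]
A ball of radius $r$ has $1+ds_r$ nodes. For adjacent $u,u'$, the \emph{double
tree} $B(u,r)\cup B(u',r)$ has $2s_{r+1}$ nodes. Its center is the midpoint of
the edge $uu'$.

\head{Adversary.}
The adversary knows the network, the protocol and $T$, and sees the snapshot
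$V_T$. Its estimate $\hv$ is drawn uniformly from the nodes $v$ that maximize
the likelihood $\prob(V_T\mid v^*=v)$.

\head{Spreading.}
We recall the protocol of \cite{FKOV}. Root the tree at $v^*$. The source hands
a token to a uniformly random neighbor $v_2$, and $V_1=\{v^*,v_2\}$. At time
$2r$, $r\ge1$, the holder of the token is the virtual source $v_{2r}$, and
$V_{2r}=B(v_{2r},r)$. Let $h_{2r}=\delta_H(v^*,v_{2r})$. When $h_{2r}=h$, the
holder \emph{keeps} the token with probability
\begin{equation}\label{eq:alpha}
 \alpha_d(2r,h)=\frac{s_{r-h+1}}{s_{r+1}} ,
\end{equation}
and otherwise \emph{passes} it to a uniformly random child. This determines
$v_{2r+2}$. Equation \eqref{eq:alpha} combines the formulas given in \cite{FKOV}
for $d=2$ and $d>2$. At the odd time in between,
\begin{equation}\label{eq:odd}
 V_{2r+1}=\begin{cases}
  B(v_{2r},r+1)&\text{if the token is kept},\\
  B(v_{2r},r)\cup B(v_{2r+2},r)&\text{if it is passed}.
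 \end{cases}
\end{equation}

\head{Key insights.}
The numerator and denominator in \eqref{eq:alpha} count words over $q$ letters,
and the position of the token is also such a word. A step of the protocol is
therefore a deterministic operation on two words, the position and a fresh
random word. If we retain the unused part of the random word, this operation can
be undone. It thus carries a uniform distribution to a uniform distribution.

\head{Contributions.}
Theorem 3.1 of \cite{FKOV} asserts, for all $T\ge0$, that
\begin{equation}\label{eq:published}
 N_T\ge M_T,\qquad
 \prob(\hv=v^*)\le\frac1{M_T-1},\qquad
 \E[\delta_H(v^*,\hv)]\ge\frac{d-1}{d}\,\frac T2,
\end{equation}
where we have abbreviated
\[
 M_T=\frac{2(d-1)^{(T+1)/2}-d}{d-2}+1\quad(d>2),\qquad M_T=T+1\quad(d=2).
\]
We prove the first and third inequalities for all $T$, and the second for $T=1$
and all even $T\ge2$. The second cannot be proved at any other time. At $T=0$
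its right side is negative or undefined, and we show that it is false for every
$d$ and every odd $T\ge3$. We then alter the first line of \eqref{eq:odd} so
that all of \eqref{eq:published} holds for every $T\ge1$.

\head{Organization.}
Section \ref{sec:examples} illustrates the bijection and the odd-time failure on
a line. Section \ref{sec:main} gives the general bijection and the main theorem,
whose proof is completed in Appendix \ref{app:proof}. Section \ref{sec:odd}
repairs the protocol at odd times, and Section \ref{sec:discussion} compares the
proofs. The warm-up is not needed for any later argument.

\section{Warm-up Examples}
\label{sec:examples}

\subsection{Spreading on a line}

Let $d=2$, and suppose that $i=h_{2r}-1$ is uniform on $\{0,\dots,r-1\}$. Rule
\eqref{eq:alpha} amounts to drawing $j$ uniformly from $\{0,\dots,r\}$ and
keeping the token when $i+j<r$. So $(i,j)$ is a uniform cell of an
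$r\times(r+1)$ rectangle, and a staircase separates the cells that keep
($\circ$) from those that pass ($\bullet$). Cut along the staircase, and slide
the passing cells one step right and one step down. For $r=3$:
\[
 \begin{array}{ccc}
 \bullet&\bullet&\bullet\\
 \circ&\bullet&\bullet\\
 \circ&\circ&\bullet\\
 \circ&\circ&\circ
 \end{array}
 \qquad\longrightarrow\qquad
 \begin{array}{cccc}
 &&&\\
 \circ&\bullet&\bullet&\bullet\\
 \circ&\circ&\bullet&\bullet\\
 \circ&\circ&\circ&\bullet
 \end{array}
\]
The result is an $(r+1)\times r$ rectangle, so the new horizontal coordinate,
$h_{2r+2}-1$, is again uniform. This is the classical step dissection of a
rectangle; see \cite{Fre}.

\subsection{A snapshot at time three}

On the line $\mathbb Z$, take $v^*=0$ and, by symmetry, $v_2=1$. If the token is
kept, then $V_3=\{-1,\dots,3\}$, and the source is one of the two neighbors of
the center. If it is passed, then $V_3=\{0,\dots,3\}$, and the source is one of
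the two ends. The adversary can tell these cases apart, and succeeds in each
with probability $1/2$. The bound in \eqref{eq:published} is $1/3$.

\section{Adaptive Diffusion}
\label{sec:main}

To go from a line to a tree, we replace the numbers $i,j$ by words. At each node
other than $v^*$, label the edges to its children by the letters $1,\dots,q$.
Condition on $v_2$, and name each node of its subtree by the word read along the
path from $v_2$. The node $w$ is at distance $|w|+1$ from the source. Let $W_n$
be the set of words of length less than $n$, including the empty word, so that
$|W_n|=s_n$.

At time $2r$ the token is at some $w\in W_r$. Draw an independent uniform word
$x\in W_{r+1}$, and apply the following rule.
\begin{quote}
\emph{If $|w|+|x|<r$, do nothing. Otherwise, move the first letter of $x$ to the
end of $w$.}
\end{quote}
In the second case $x$ has a first letter, because $|w|<r$. The effect on $w$ is
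exactly one step of the protocol. Indeed, with $h=|w|+1$, nothing happens
precisely when $x\in W_{r-h+1}$, which has probability \eqref{eq:alpha}.
Otherwise the appended letter is uniform, since the test involves only lengths.

\begin{lemma}\label{lem:token}
For every $r\ge1$:
\begin{itemize}
\item[$(i)$] $v_{2r}$ is uniform on the $ds_r$ nodes of
$B(v^*,r)\setminus\{v^*\}$;
\item[$(ii)$] $\prob(v_{2r+2}\ne v_{2r})\ge q/d$.
\end{itemize}
\end{lemma}

\begin{proof}
$(i)$ The rule preserves total length and is a bijection
\[
 W_r\times W_{r+1}\longrightarrow W_{r+1}\times W_r .
\]
Its inverse is its mirror image: if the total length is at least $r$, move the
last letter of the first word to the front of the second. Hence, if the position
is uniform on $W_r$, the next position is uniform on $W_{r+1}$. The claim
follows because $W_1$ has one element and $v_2$ is a uniform neighbor of $v^*$.

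$(ii)$ By $(i)$ all pairs $(w,x)$ are equally likely, and $q^{i+j}$ of them have
lengths $(i,j)$. The involution $(i,j)\mapsto(r-1-i,\,r-j)$ matches the lengths
with $i+j\le r-1$ to those with $i+j\ge r$. So passing is at least $q$ times as
likely as keeping.
\end{proof}

Part $(i)$ gives the probability of detection. Part $(ii)$ gives the distance
bound, and accounts for its constant $(d-1)/d$.

\begin{theorem}[Theorem 3.1 of \cite{FKOV}, corrected]\label{thm:main}
Run adaptive diffusion from any node $v^*$ of the infinite $d$-regular tree,
$d\ge2$. For every $T\ge0$:
\begin{itemize}
\item[$(a)$] the infection has size $N_T\ge M_T$;
\item[$(b)$] the source is detected with probability
\[
 \prob(\hv=v^*)=\begin{cases}
  1/N_T& T=0,1,\\
  1/(N_T-1)& T\ge2\text{ even},\\
  (1+2/d)/M_T& T\ge3\text{ odd},
 \end{cases}
\]
which is at most $1/(M_T-1)$ for $T=1$ and for even $T\ge2$, and exceeds
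$1/(M_T-1)$ for odd $T\ge3$;
\item[$(c)$] the estimate satisfies
$\displaystyle \E[\delta_H(v^*,\hv)]\ge\frac{d-1}{d}\,\frac T2$.
\end{itemize}
\end{theorem}

Appendix \ref{app:proof} deduces the theorem from Lemma \ref{lem:token}.

\section{Obfuscation at Odd Times}
\label{sec:odd}

The argument in \cite{FKOV} takes all feasible sources to be equally likely at
odd times too. However, the shape of \eqref{eq:odd} reveals whether the token was
just kept, and the probability of keeping depends on the distance to the source.

We remove this leak by giving every odd snapshot the same shape. A holder that
keeps the token first extends the infection only on the side from which it
received the token, and extends the other sides one timestep later. That is, we
replace \eqref{eq:odd} by
\begin{equation}\label{eq:retimed}
 V_{2r+1}=B(v_{2r+2},r)\cup B(\operatorname{parent}(v_{2r+2}),r),
 \qquad r\ge0 .
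\end{equation}
This changes nothing at time $1$ or after a pass. After a keep, the set
\eqref{eq:retimed} lies between $V_{2r}=B(v_{2r},r)$ and
$V_{2r+2}=B(v_{2r},r+1)$, so the infection still advances by at most one hop per
timestep. The motion of the token and all even snapshots are as before.

\begin{propo}\label{pro:retimed}
Under schedule \eqref{eq:retimed}, the probability of detection is $1/N_T$ at
every odd time and $1/(N_T-1)$ at every positive even time. All three
inequalities in \eqref{eq:published} hold for every $d\ge2$ and $T\ge1$.
\end{propo}

\begin{proof}
Theorem \ref{thm:main} covers even times. At time $T=2r+1$ the snapshot is a
double tree, so $N_T=2s_{r+1}=M_T$. A source $v$ in this double tree produces it
exactly when $v_{2r+2}$ is the end of the central edge farther from $v$. That
end lies in $B(v,r+1)\setminus\{v\}$. By Lemma \ref{lem:token}$(i)$, every
infected node therefore has likelihood $1/(ds_{r+1})$, and $\hv$ is uniform on
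$V_T$. The distance argument of Appendix \ref{app:proof} applies unchanged: the
maximizers form a union of spheres about the center, and the center is at
distance $h_{2r+2}-\frac12$ from $v^*$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The earlier route to Lemma \ref{lem:token}$(i)$ needs a formula for the law of
$h_{2r}$, a check of the first, interior and last rows of a transition matrix,
and a conversion from distances to nodes. The bijection acts on the nodes
themselves, and its verification consists of moving a letter back. The same pair
of words gives the speed of the token, and through it the distance bound, for
which the appendix of \cite{FKOV} contains no argument.

The method needs the same alphabet at every node, so it does not address
irregular trees. Proposition \ref{pro:retimed}, like the original theorem,
concerns a single snapshot; see \cite{FKORV,RR} for stronger adversaries.

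\appendix

\section{Proof of Theorem \ref{thm:main}}
\label{app:proof}

\head{Spreading rate.}
For $T=2r+1$, the size $N_T$ is $2s_{r+1}=M_T$ or $1+ds_{r+1}>M_T$. For $T=2r$
it is $1+ds_r$. This equals $M_T$ when $d=2$. When $d>2$, the inequality
$d=q+1\ge2\sqrt q$ gives
\[
 N_T=\frac{dq^r-2}{q-1}\ge\frac{2q^{r+1/2}-2}{q-1}=M_T .
\]

\head{Probability of detection.}
At $T=0$ there is one candidate, and at $T=1$ there are two, each of likelihood
$1/d$. At $T=2r\ge2$, the snapshot is $B(u,r)$ exactly when $v_{2r}=u$. By Lemma
\ref{lem:token}$(i)$, every node of $B(u,r)\setminus\{u\}$ has likelihood
$1/(ds_r)$, and all other nodes have likelihood zero. So the source is detected
with probability $1/(N_T-1)\le1/(M_T-1)$.

Now let $T=2r+1\ge3$. For any source, the snapshot is determined by the triple
$(v_2,w,x)$, which is uniform on $ds_rs_{r+1}$ values. Fix a snapshot and a
candidate source $v$. Let $u$ be the center if the snapshot is a ball, and
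otherwise the end of the central edge nearer to $v$. Put $h=\delta_H(v,u)$. To
produce the snapshot from $v$ we need $v_{2r}=u$, which requires $1\le h\le r$
and fixes $v_2$ and $w$. It remains to count the words $x$.
\begin{itemize}
\item For a ball, we need $x\in W_{r-h+1}$. The count $s_{r-h+1}$ is largest
exactly when $h=1$, so $\hv$ is uniform on the $d$ neighbors of the center.
\item For a double tree, the first letter of $x$ is prescribed, and the rest
lies in $W_r\setminus W_{r-h}$. The count $s_r-s_{r-h}$ is largest exactly when
$h=r$, so $\hv$ is uniform on the $2q^r$ leaves.
\end{itemize}
In both cases the largest count is $s_r$, so the largest likelihood is
$1/(ds_{r+1})$. The true source is a maximizer for $d$ balls, one for each of
its neighbors, and for $dq^r$ double trees, one for each edge from depth $r$ to
depth $r+1$. Therefore
\[
 \prob(\hv=v^*)=\frac1{ds_{r+1}}\Big(\frac dd+\frac{dq^r}{2q^r}\Big)
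 =\frac{1+2/d}{M_T}.
\]
This exceeds $1/(M_T-1)$ if and only if $2M_T>d+2$, which holds because
$M_T\ge2s_2=2d$.

\head{Expected distance.}
The case $T=0$ is trivial, so let $T\ge1$. Let $c$ be the center of the snapshot
and $\rho=\delta_H(v^*,c)$, where half an edge has length $\frac12$. In every
case above, the maximizers form a union of spheres about $c$. Condition on the
snapshot and on $k=\delta_H(c,\hv)$. Then $\hv$ is equally likely to lie in each
branch at $c$, and there are at least two branches. With probability at least
$\frac12$ it lies outside the branch of $v^*$, at distance $\rho+k$ from $v^*$.
Otherwise its distance from $v^*$ is at least $\rho-k$. Hence
\[
 \E[\delta_H(v^*,\hv)]\ge\E[\rho].
\]
Since $h_2=1$, Lemma \ref{lem:token}$(ii)$ gives $\E[h_{2r}]\ge1+(r-1)q/d$. If
$T=2r$, then $\rho=h_{2r}$. If $T=2r-1$, then $\rho\ge h_{2r}-\frac12$. In both
cases $\E[\rho]\ge(q/d)(T/2)$, as required. \qed

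\end{document}
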